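# The Exact Price of Corruption in Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained Markov decision processes (CMDPs) whose rewards and constraints have known corruption $C$, Stradi et al. (2024) bound regret and positive constraint violation by $\tilde O(\sqrt T)+O(|X||A|\,C\ln T)$. We determine how far the corruption term can be reduced. We prove that guaranteeing regret at most $R\ge C$ with high probability requires violation
$$(1-o(1))\;C\,\frac{\ln(T/R)}{\ln\ln(T/R)}.$$
This holds with one constraint, two actions, $O(\ln\ln T)$ states, known transitions and noiseless full feedback. When $C$ is polynomially larger than $\sqrt T$ and $R$ is polynomially smaller than $T$, a new algorithm matches the bound, *including its leading constant*. It works under bandit feedback and unknown transitions, without Slater's condition. Thus the factor $|X||A|$ can be removed, whereas $\ln T$ can be improved by a factor of order $\ln\ln T$ and no more. We also show that the regret can be made independent of $C$, and that the optimal violation then rises to $\Theta(C\ln T)$.

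## 1 Introduction

A CMDP (Altman, 1999) models a learner who collects rewards while keeping expected costs below given thresholds. In the online version, the learner is judged over $T$ episodes by its *regret* and its *constraint violation*. If the environment changes arbitrarily and the benchmark need only be feasible on average, these cannot both be sublinear (Mannor et al., 2009).

Stradi et al. (2024) measure the distance from stationarity by a corruption value $C$. When $C$ is known, their algorithm `NS-SOPS` has regret and positive violation
$$O\Big(L|X|\sqrt{|A|T\ln(mT|X||A|/\delta)}+|X||A|\,C\ln T\Big),\tag{1}$$
where $X$ and $A$ are the state and action sets, $L$ is the episode length, and $m$ is the number of constraints. To our knowledge, the only available lower bound on the second term is the $\Omega(C)$ obtained by rescaling the example of Mannor et al. This leaves open whether the optimal dependence is simply $O(C)$. We show that it is not, and we find the optimal dependence.

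### 1.1 Original contributions

Let $C=T^c$ with $1/2<c<1$. Let $V^*$ be the least violation that can be guaranteed together with regret $R=T^\beta$, on CMDPs of size at most logarithmic in $T$. Our main result (Corollary 1) is
$$V^*=\begin{cases}(1-\beta+o(1))\;C\,\dfrac{\ln T}{\ln\ln T}&\text{if }c\le\beta<1,\\[2mm] \Theta(C\ln T)&\text{if }1/2<\beta<c.\end{cases}$$
It also covers a given Slater margin $\rho$, whose only effect is to replace $T/R$ by $\min\{T,C/\rho\}/R$ in the first regime.

In the first part of the paper we prove the lower bounds. In the main construction the rewards are stationary, and a single cost entry changes once. The construction shows that, without Slater's condition, violation $O(C)$ forces linear regret. Since it uses only $O(\ln\ln T)$ states, it also shows that the $\ln T$ in (1) cannot be traded for any polynomial in the size of the CMDP.

In the second part we give the matching algorithm, `Lag-Replay`. It raises a Lagrange multiplier by large factors. It then repays the resulting regret once, at the end, by replaying earlier policies that are known to earn more than the benchmark.

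### 1.2 Related works

The model and the bound (1) are due to Stradi et al. (2024). For unknown $C$, Stradi et al. (2026) study single-state problems with adversarial losses under a Slater condition. Their full-feedback violation bound again contains $C\ln T$.

The closest lower bounds concern *adversarial* rewards. Immorlica et al. (2022) prove a logarithmic lower bound on the competitive ratio for bandits with knapsacks, using instances with common prefixes. Sarkar et al. (2025) attain $O(\sqrt T)$ regret while exceeding a budget by a factor $O(\log T)$, and they prove a matching lower bound. We also use common prefixes, and Theorem 2 adapts the increasing-reward phases of Immorlica et al. Those constructions do not bound the reward corruption. The difference matters, since Theorem 3 shows that a full logarithmic lower bound is false in our model when $R\ge C$. Aggarwal (2026) proves a different logarithmic trade-off, which is caused by observation noise.

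Etessami et al. (2008) show that two-objective MDPs can have superpolynomially many Pareto vertices. We need such vertices at prescribed geometric positions. We obtain them by carrying out Archimedes' polygon doubling on a hyperbola, in the spirit of the compact polygons of Ben-Tal and Nemirovski (2001).

Our algorithm optimizes a variant of the positive Lagrangian of Stradi et al. (2024), using the learner of Jin et al. (2020). Its doubling epochs discretize the exponential multiplier of Sinha and Vaze (2024). Estimating from the latest block only, so as to contain corruption, is an idea used by Gupta et al. (2019). The replay step is what goes below $C\ln T$.

## 2 Preliminaries

### 2.1 Constrained Markov decision processes

The states are split into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and a fixed transition function $P$ leads from each layer to the next. In episode $t\in[T]$, the learner picks a Markov policy $\pi_t$ and follows it from $x_0$ to $x_L$.

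The rewards $r_t$ and the costs $g_{t,1},\dots,g_{t,m}$ lie in $[0,1]^{X\times A}$. They are drawn independently of the past and of the current trajectory, from distributions that depend on $t$ and are fixed in advance. The thresholds $\alpha\in[0,L]^m$ are known. Under *bandit feedback*, the learner sees only its trajectory and the rewards and costs along it.

The corruptions of the rewards and of the costs are
$$C_r=\min_r\sum_{t}\|\mathbb E[r_t]-r\|_1,\qquad C_G=\min_{g_1,\dots,g_m}\sum_t\max_i\|\mathbb E[g_{t,i}]-g_i\|_1.$$
The minima are over vectors in $[0,1]^{X\times A}$, and we denote minimizers by $r^\circ$ and $g_i^\circ$.

### 2.2 Occupancy measures

The occupancy measure $q$ of a policy lists the probabilities $q(x,a)$ of visiting each pair. These vectors form a convex set $\Delta(P)$, and their entries lie in $[0,1]$ and sum to $L$. We write $q_t$ for the occupancy measure of $\pi_t$, and $\mathbb I_t$ for the indicator vector of the pairs visited in episode $t$.

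### 2.3 Performance metrics

Let $\bar r$ and $\bar g_i$ be the averages of $\mathbb E[r_t]$ and $\mathbb E[g_{t,i}]$ over $[T]$. Let $q^*$ maximize $\bar r^\top q$ over $\Delta(P)$ subject to $\bar g_i^\top q\le\alpha_i$ for all $i$. The regret and the positive violation are
$$R_T=\sum_t\mathbb E[r_t]^\top(q^*-q_t),\qquad V_T=\max_i\sum_t\big[\mathbb E[g_{t,i}]^\top q_t-\alpha_i\big]^+ .$$

Throughout, $1\le C\le T$, $0\le\rho\le1$ and $0<\delta<1/2$. A *$(C,\rho)$-instance* is a CMDP with
$$\max\{C_r,C_G\}\le C\qquad\text{and}\qquad\max_{q\in\Delta(P)}\min_i(\alpha_i-\bar g_i^\top q)\ge\rho.$$
The case $\rho=0$ assumes feasibility only. The learner knows $T$, $C$ and $\rho$. We set
$$H=\min\{T,\,C/\rho\},\qquad\text{with }H=T\text{ if }\rho=0.$$

**Definition 1.** An algorithm *attains* $(R,V)$ on a set of instances if, on each of them, $\mathbb P[R_T\le R\text{ and }V_T\le V]\ge1-\delta$.

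## 3 Lower bounds: Corruption is paid for at many scales

The results of this section hold for randomized algorithms that know $P$ and observe all mean rewards and costs after each episode. The proofs are in Appendix A.

### 3.1 The hyperbolic ladder

Fix $b\ge2$ and an integer $d\ge0$. Let $N=2^d$ and $s_\ell=2^{d-\ell}$. The *ladder* is a two-action MDP with a root $\mathsf e_{d+1}$, followed by levels $\ell=d,d-1,\dots,0$. Level $\ell$ has three states $\mathsf e_\ell,\mathsf o_\ell,\mathsf n_\ell$. For $\ell\ge1$, the transitions are as follows.

- At $\mathsf e_\ell$, the action chooses between $\mathsf e_{\ell-1}$ and $\mathsf o_{\ell-1}$.
- From $\mathsf o_\ell$, the process moves to each of $\mathsf e_{\ell-1}$ and $\mathsf o_{\ell-1}$ with probability $1/(b^{s_\ell}+b^{-s_\ell})$. Otherwise it moves to $\mathsf n_{\ell-1}$.
- From $\mathsf n_\ell$, it moves to $\mathsf n_{\ell-1}$.

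The states $\mathsf e_0,\mathsf o_0,\mathsf n_0$ carry the labels $(1,1)$, $(b^N,b^{-N})$ and $(0,0)$, respectively. For a given policy, let $(y,z)$ be the expected label of the state it reaches at level $0$.

**Lemma 1.** *For each $k\in\{0,\dots,N\}$, some policy has $(y,z)=(b^k,b^{-k})$, and every policy satisfies*
$$z-b^{-k}\ge b^{-2k+1}(b^k-y)\qquad\text{and}\qquad z-b^{-k}\ge b^{-2k-1}(b^k-y).\tag{2}$$

We will use $y$ as a rescaled cost and $z$ as a loss of reward. With $O(d)$ states, the ladder has a trade-off curve with $2^d+1$ vertices, and adjacent slopes differ by a factor $b^2$.

### 3.2 Regret at least $C$

**Proposition 1.** *Let $R\ge C$, $b\ge2$ and an integer $K\ge1$ satisfy $b^{2K}\le H/R$. There are $(C,\rho)$-instances $I_0,\dots,I_K$, with $I_0$ stationary, that have*
$$m=1,\qquad|A|=2,\qquad L=\lceil\log_2K\rceil+3,\qquad|X|\le3L,$$
*and the following property. If an algorithm attains $(R,V)$ on $I_1,\dots,I_K$ and $(\infty,V_0)$ on $I_0$, then*
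$$V_0\ge(1-2\delta)\,K\Big[C\Big(1-\frac6b\Big)-\frac V{b^2}\Big].$$

To see the idea, let vertex $k$ have excess cost about $Cb^k/H$. Until time $Hb^{-k}$, a cost drop within the corruption budget could still make this vertex feasible on average. A learner that abandons it early must then recover the lost reward by overspending. By (2), recovering costs $b^2$ times the violation that was saved. So the learner has to spend almost $C$ at each of $K$ time scales, even when no drop occurs. Optimizing $b$ gives the following bound.

**Theorem 1.** *Let $R\ge C$ and $u=\ln(H/R)\ge4$. Suppose that an algorithm attains $(R,V)$ on the $(C,\rho)$-instances with one constraint, two actions and at most $3\log_2u+12$ states. Then*
$$V\ge(1-2\delta)\Big(1-\frac6{\sqrt u}-\frac1{\ln u}\Big)\Big\lfloor\frac u{\ln u}\Big\rfloor\,C .$$

**Remark 1 (Size cannot replace the logarithm).** Take $\rho=0$, $C=T^{2/3}$ and $R=T^{3/4}$. The hard instances have $O(\ln\ln T)$ states, so $2^{o(|X|)}=(\ln T)^{o(1)}$. Hence an algorithm with regret (1) cannot have a violation bound whose corruption term is $2^{o(|X|)}\,\mathrm{poly}(|A|,m)\,C(\ln T)^{1-\kappa}$, for any fixed $\kappa>0$. In particular, a coefficient of $C$ that is independent of $T$ must be exponential in $|X|$.

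### 3.3 Regret below $C$

When $R$ is much smaller than $C$, the adversary can afford to erase all the rewards that matter. Lost reward can then never be recovered, and constant ratios between scales suffice.

**Theorem 2.** *Let $R>0$ and $\rho\le1/2$, and suppose that*
$$K=\Big\lfloor\min\Big\{\log_4\frac C{8R},\ \log_2\frac T{2C}\Big\}\Big\rfloor\ge1.$$
*If an algorithm attains $(R,V)$ on the $(C,\rho)$-instances with $L=m=1$ and $|A|=2$, then $V\ge(1-2\delta)KC/32$.*

## 4 Matching the lower bounds: Escalate first, repay later

We now return to bandit feedback and unknown transitions. For a sufficiently large absolute constant $c_0$, let
$$\iota=\ln\frac{2mT|X||A|}{\delta},\qquad\Gamma=c_0L|X|\sqrt{|A|T\iota},\qquad D=C+\Gamma,\qquad\tilde\alpha_i=\alpha_i+\frac CT.$$

### 4.1 `Lag-Replay`: Lagrangian epochs with a final replay

The algorithm keeps two estimates, which are never reset.

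- **Costs.** The visits to each pair $(x,a)$ are split into blocks, where block $p\ge0$ consists of visits number $2^p,\dots,2^{p+1}-1$. The estimate $\hat g_{t,i}(x,a)$ is the average cost over the latest block completed before episode $t$, or $0$ if there is none.
- **Occupancy.** The vector $\hat q_t$ is the occupancy measure of $\pi_t$ under any transition function in the confidence set of Jin et al. (2020), built from the earlier episodes.

Time is divided into epochs $E_1,E_2,\dots$, and epoch $j$ has a multiplier $\Lambda_j$. Each epoch starts fresh copies of two learners, both tuned for $T$ rounds (see Appendix C). One is `UOB-REPS`, with failure probability $\delta/(4T)$. The other is Hedge on $\{0,1,\dots,m\}$.

In a *learning episode* $t\in E_j$, `UOB-REPS` proposes $\pi_t$ and Hedge proposes weights $w_t$. The algorithm sets $\chi_{t,i}=\mathbb 1\{\hat g_{t,i}^\top\hat q_t>\tilde\alpha_i\}$ and plays $\pi_t$. It gives Hedge the gains
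$$h_{t,0}=0,\qquad h_{t,i}=\chi_{t,i}\big(g_{t,i}^\top\mathbb I_t-\tilde\alpha_i\big)\in[-2L,L].$$
It gives `UOB-REPS` the visited entries of the loss
$$\ell_t=\frac{\mathbf 1-r_t+\Lambda_j\sum_{i\in[m]}w_{t,i}\,\chi_{t,i}\,g_{t,i}}{1+\Lambda_j}\in[0,1]^{X\times A}.$$
The *meter* of the epoch is $Q_j=\max_{0\le i\le m}\sum_{t\in E_j}h_{t,i}\ge0$, updated after each episode.

> **Algorithm 1: `Lag-Replay`**
>
> **Input:** target regret $R$, parameters $\eta\in(0,1]$ and $b\ge2$.
>
> Set $\Lambda_1=R/(2D)$, $M=\lceil2b/\eta\rceil$ and the reserve $\tau=0$. For $j=1,2,\dots$:
>
> 1. If $\Lambda_j<2/\eta$, call the epoch *slow* and set $B_j=3D$. Otherwise call it *fast* and set $B_j=(1+\eta)D$.
> 2. Play learning episodes while $Q_j<B_j$ and more than $\tau$ episodes remain.
> 3. If $Q_j<B_j$, *replay*: in each remaining episode, play the policy of an independent, uniformly random episode of $E_{j-1}$. Then stop.
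> 4. Otherwise the epoch is *complete*. If it is slow, set $\Lambda_{j+1}=2\Lambda_j$. If it is fast, set $\Lambda_{j+1}=b\Lambda_j$ and $\tau=M|E_j|$.

The reserve is zero until a fast epoch completes, so only a fast epoch can be replayed.

### 4.2 Theoretical guarantees of `Lag-Replay`

The proofs for this subsection are in Appendix B.

**Theorem 3.** *Let $R\ge2\Gamma$, and set*
$$u=\max\Big\{16,\ \ln\frac{mL\min\{T,D/\rho\}}R\Big\},\qquad\eta=\frac1{\ln u},\qquad b=2+\frac u{\ln^3u}.$$
*On all $(C,\rho)$-instances, Algorithm 1 attains $(R,V)$ with*
$$V=\Big(1+O\Big(\frac{\ln\ln u}{\ln u}\Big)\Big)(C+2\Gamma)\frac u{\ln u}+6D\Big[\ln\frac DR\Big]^+,$$
*where the implied constant is absolute.*

A complete fast epoch incurs slightly more violation than corruption can explain. It must therefore beat the benchmark by about $\eta\Lambda_jD$. The next epoch may lose as much as $b\Lambda_jD$. However, only the last epoch can lose, and replaying its predecessor for $M$ times its length repays that loss. The total violation is about $D(u/\ln b+b/\eta)$, which is minimized by taking $b$ slightly smaller than $u$.

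Combining the three theorems gives the characterization announced in the introduction.

**Corollary 1.** *Fix $1/2<c<\theta\le1$ and $1/2<\beta<\theta$. Let $C=T^c$, $R=T^\beta$ and $\delta=1/T$, and let $\rho$ be such that $H=T^\theta$. In particular, $\theta=1$ when $\rho=0$. Let $V^*$ be the infimum of the $V$ for which $(R,V)$ is attainable on the $(C,\rho)$-instances with $|X|,|A|,m\le\ln T$. As $T\to\infty$,*
$$V^*=(\theta-\beta+o(1))\,\frac{C\ln T}{\ln\ln T}\quad\text{if }\beta\ge c,\qquad\qquad V^*=\Theta(C\ln T)\quad\text{if }\beta<c.$$

**Remark 2 (What is not settled).** Theorem 3 multiplies the statistical term $\Gamma$ by a logarithmic factor, so (1) remains better for small $C$. We do not determine the leading constant when $\beta<c$. Nor do we determine the optimal violation for $R\ge C$ when the size of the CMDP stays fixed as $T\to\infty$.

# Appendix

Appendix A proves the lower bounds, Appendix B analyzes the algorithm, and Appendix C states the external results that we use.

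## A Omitted proofs for the lower bounds

### A.1 Preliminary results

**Proof of Lemma 1.** Fix $w>0$ and let $\phi(s)=wb^s+b^{-s}$. This function is convex, and
$$\phi(s-s_\ell)+\phi(s+s_\ell)=(b^{s_\ell}+b^{-s_\ell})\,\phi(s).\tag{3}$$
Let $U(x)$ be the least value of $wy+z$ achievable from state $x$, so that $U(\mathsf n_\ell)=0$. We claim that, for $0\le\ell\le d$:

- $U(\mathsf e_\ell)$ is the minimum of $\phi$ over the even multiples of $s_\ell$ in $[0,N]$;
- $U(\mathsf o_\ell)$ is the minimum of $\phi$ over the odd multiples of $s_\ell$ in $[0,N]$.

For $\ell=0$, this is the definition of the labels. For $\ell\ge1$, the value $U(\mathsf e_\ell)=\min\{U(\mathsf e_{\ell-1}),U(\mathsf o_{\ell-1})\}$ is the minimum over all multiples of $s_{\ell-1}=2s_\ell$, as claimed.

By convexity, the two smallest values of $\phi$ on that grid occur at adjacent points, and adjacent points have opposite parities. So $U(\mathsf e_{\ell-1})+U(\mathsf o_{\ell-1})$ is the least sum of $\phi$ over two adjacent grid points. The midpoints of such pairs are exactly the odd multiples of $s_\ell$. Since
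$$U(\mathsf o_\ell)=\frac{U(\mathsf e_{\ell-1})+U(\mathsf o_{\ell-1})}{b^{s_\ell}+b^{-s_\ell}},$$
identity (3) completes the induction. At the root we obtain $U(\mathsf e_{d+1})=\min_{j\in\{0,\dots,N\}}\phi(j)$.

If $b^{-2k-1}\le w\le b^{-2k+1}$, then
$$\phi(j)-\phi(k)=(b^j-b^k)(w-b^{-j-k})\ge0$$
for every integer $j$. Thus the minimum of $wy+z$ over policies is $wb^k+b^{-k}$. The two endpoints of this range of $w$ give (2).

A policy that is optimal for the midpoint of the range satisfies the average of the two inequalities with equality. It therefore satisfies both with equality, which forces $(y,z)=(b^k,b^{-k})$. ∎

The next lemma collects the violation forced by several instances on a single one.

**Lemma 2.** *Let $I_0,\dots,I_K$ be instances with the same $P$ and $\alpha$, such that $I_k$ agrees with $I_0$ in the first $t_k$ episodes. Let $Z_k\ge0$ be a function of $\pi_1,\dots,\pi_{t_k}$. Suppose that:*

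1. *in $I_k$, for $k\ge1$, the inequalities $R_T\le R$ and $V_T\le V$ imply $Z_k\ge\zeta$;*
2. *in $I_0$, we have $\sum_{k=1}^KZ_k\le V_T$.*

*If an algorithm attains $(R,V)$ on $I_1,\dots,I_K$ and $(\infty,V_0)$ on $I_0$, then $V_0\ge(1-2\delta)K\zeta$.*

**Proof.** Since $V_0\ge0$, we may assume $\zeta>0$. The law of $Z_k$ is the same in $I_k$ and $I_0$. So in $I_0$ the event $\{Z_k\ge\zeta,\ V_T\le V_0\}$ has probability at least $1-2\delta$. Therefore
$$V_0\ge\mathbb E_{I_0}\Big[\mathbb 1\{V_T\le V_0\}\sum_kZ_k\Big]\ge(1-2\delta)K\zeta.\qquad∎$$

### A.2 Main results

**Proof of Proposition 1.**

*The instances.* Let $d=\lceil\log_2K\rceil$, so that $K\le N\le2K$. Let $\epsilon=C/H\ge\rho$. The hypothesis gives
$$\epsilon b^{2K}\le C/R\le1.\tag{4}$$
From $x_0$, both actions lead to the root of the ladder. A level-$0$ state with label $(y,z)$ gives reward $1-z$ and cost $\epsilon y$, and leads to $x_L$. These values lie in $[0,1]$ by (4). The threshold is $\alpha=1+2\epsilon$.

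In $I_0$, both actions at $x_0$ always cost $1$. All remaining rewards and costs are zero. Let
$$t_k=\lfloor Hb^{-k}\rfloor\quad(k\le K+1),\qquad\sigma_k=\frac{\epsilon(b^k-2)}{1-t_k/T}\quad(k\in[K]).$$
Instance $I_k$ differs from $I_0$ only in that the first action at $x_0$ costs $1-\sigma_k$ after episode $t_k$.

Since $t_k/T\le b^{-k}$, we have $0\le\sigma_k\le\epsilon b^k\le1$. Thus $C_r=0$ and $C_G\le t_k\sigma_k\le C$. A policy with $y=1$ has margin at least $\epsilon\ge\rho$ in every instance. So all of them are $(C,\rho)$-instances.

*Regret and violation in $I_k$.* Let $(y_t,z_t)$ be the expected label under $\pi_t$. The first action at $x_0$ has average cost $1-\epsilon(b^k-2)$. Taking this action and then a policy with label $(b^k,b^{-k})$ is feasible on average, so
$$R_T\ge\sum_t(z_t-b^{-k}).\tag{5}$$
In every episode, the expected cost minus $\alpha$ is at least
$$\epsilon(y_t-2)-\sigma_k=\epsilon(y_t-b^k)-\sigma_kt_k/T\ge\epsilon(y_t-b^k)-C/T.$$
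Hence every set $S$ of episodes satisfies
$$\epsilon\sum_{t\in S}(y_t-b^k)\le V_T+C.\tag{6}$$

*One time scale.* Let $W_k=\{t_{k+1}+1,\dots,t_k\}$ and $Z_k=\epsilon\sum_{t\in W_k}[y_t-2]^+$. Suppose that $R_T\le R$ and $V_T\le V$ in $I_k$. In (5), apply the first inequality of (2) inside $W_k$ and the second outside it. Using (6) on the complement of $W_k$, we get
$$R\ge b^{-2k+1}\sum_{t\in W_k}(b^k-y_t)-b^{-2k-1}\,\frac{V+C}\epsilon .$$
Multiplying by $\epsilon b^{2k-1}$ and using (4) gives
$$\epsilon\sum_{t\in W_k}(b^k-y_t)\le\frac Cb+\frac{V+C}{b^2}.\tag{7}$$
Moreover, $|W_k|\ge Hb^{-k}(1-1/b)-1$, and (4) gives $\epsilon b^k\le1/b\le C/b$. Therefore
$$\epsilon(b^k-2)|W_k|\ge C(1-2/b)(1-1/b)-C/b\ge C(1-4/b).$$
Subtracting (7) yields $Z_k\ge C(1-6/b)-V/b^2$.

*All scales.* In $I_0$, the violation in episode $t$ is $\epsilon[y_t-2]^+$. The sets $W_k$ are disjoint, so $\sum_kZ_k\le V_T$. Lemma 2 concludes the proof. ∎

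**Proof of Theorem 1.** We may assume $V\le Cu/\ln u$, since otherwise the bound holds. Take $b=\sqrt u$ and $K=\lfloor u/\ln u\rfloor$. Then $b^{2K}\le e^u=H/R$ and $V/b^2\le C/\ln u$. Apply Proposition 1 with $V_0=V$. ∎

**Proof of Theorem 2.** Let $t_0=0$. For $k\in[K]$, let
$$t_k=2^k\lfloor C\rfloor,\qquad W_k=\{t_{k-1}+1,\dots,t_k\},\qquad\nu_k=2^{k+3}R/C.$$
The choice of $K$ ensures $C\le t_k\le T/2$, $\nu_k\le1$ and $\nu_kt_k\le C$.

The threshold is $1/2$, and the first action has zero reward and zero cost. In $I_k$, the second action has reward $\nu_j$ and cost $1$ during $W_j$, for each $j\le k$. After episode $t_k$ it has reward $0$ and cost $1-C/t_k$. Comparing with these final values shows that $C_r,C_G\le C$. The first action has margin $1/2$. Set $I_0=I_K$.

In $I_k$, the average cost of the second action is at most $1-C/(2t_k)$. Playing it with probability $\frac12+\frac C{4t_k}$ is therefore feasible. Let $p_t$ be the learner's probability of playing it, and define
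$$Y_j=\sum_{t\in W_j}[p_t-1/2]^+,\qquad Z_k=\frac12\sum_{j\le k}2^{j-k}Y_j.$$
Since $|W_k|\ge t_k/2$,
$$R_T\ge\frac{\nu_kC}8-\sum_{j\le k}\nu_jY_j=\nu_k\Big(\frac C8-2Z_k\Big).$$
As $R/\nu_k\le C/16$, the inequality $R_T\le R$ implies $Z_k\ge C/32$. In $I_0$ we have $\sum_kZ_k\le\sum_jY_j\le V_T$. Apply Lemma 2 with $V_0=V$. ∎

## B Omitted proofs for `Lag-Replay`

### B.1 Preliminary results

For a set $S$ of episodes, define
$$\mathrm{Reg}(S)=\sum_{t\in S}\mathbb E[r_t]^\top(q^*-q_t),\qquad\mathrm{Reg}^\circ(S)=\sum_{t\in S}r^{\circ\top}(q^*-q_t),$$
$$\mathrm{Vio}_i(S)=\sum_{t\in S}[g_i^{\circ\top}q_t-\tilde\alpha_i]^+.$$
The definition of corruption gives $\|\bar r-r^\circ\|_1\le C/T$ and $\|\bar g_i-g_i^\circ\|_1\le C/T$. Since occupancy measures have entries in $[0,1]$, it also gives
$$g_i^{\circ\top}q^*\le\tilde\alpha_i,\qquad|\mathrm{Reg}(S)-\mathrm{Reg}^\circ(S)|\le C,\qquad V_T\le\max_i\mathrm{Vio}_i([T])+2C.\tag{8}$$

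Let $J$ be the index of the last epoch, which is incomplete and may be empty. From now on, $Q_j$ denotes the final value of the meter. Let $S_{\rm rep}$ be the set of replay episodes. Put $\kappa=|S_{\rm rep}|/|E_{J-1}|\le M$, with $\kappa=0$ if there is no replay.

**Lemma 3.** *With probability at least $1-\delta$, the following hold for every epoch $j$ and every $i\in[m]$.*

*(a) $\mathrm{Reg}(E_j)\le\Lambda_j(D-Q_j)+\Gamma$.*

*(b) $\mathrm{Vio}_i(I)\le\sum_{t\in I}h_{t,i}+3D$ for every interval $I$ of learning episodes.*

*(c) If $S_{\rm rep}\neq\emptyset$, then $\mathrm{Reg}^\circ(S_{\rm rep})\le\kappa\,\mathrm{Reg}^\circ(E_{J-1})+\Gamma$ and $\mathrm{Vio}_i(S_{\rm rep})\le\kappa\,\mathrm{Vio}_i(E_{J-1})+\Gamma$.*

**Proof.** Write $\omega=L|X|\sqrt{|A|T\iota}$ and $\lambda_{t,i}=w_{t,i}\chi_{t,i}$. No implied constant below depends on $c_0$. We use four events, each of which fails with probability at most $\delta/4$.

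*First event.* Each of the at most $T$ nonempty epochs satisfies
$$\sum_{t\in E_j}\ell_t^\top(q_t-q^*)\le O(\omega).\tag{9}$$
To apply Lemma 4, condition on all reward and cost samples and on the history before the epoch. Then $\ell_t$ depends only on earlier episodes. Extend the run to $T$ rounds with zero losses.

*Second event.* We have $\sum_t\|\hat q_t-q_t\|_1=O(\omega)$, by Lemma 5.

*Third event.* The following are martingale differences of size $O(L)$, when set to zero outside learning episodes:
$$(r_t-\mathbb E[r_t])^\top(q^*-q_t),\qquad\sum_i\lambda_{t,i}\,g_{t,i}^\top(q_t-\mathbb I_t),\qquad\sum_i\lambda_{t,i}(g_{t,i}-\mathbb E[g_{t,i}])^\top q^*,$$
$$\chi_{t,i}\big(g_{t,i}^\top\mathbb I_t-\mathbb E[g_{t,i}]^\top q_t\big),\qquad|\hat g_{t,i}-g_i^\circ|^\top(q_t-\mathbb I_t).$$
By Azuma's inequality and a union bound, their sums over every interval are $O(\omega)$ in absolute value.

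Whether $(x,a)$ is visited in an episode is independent of that episode's cost samples. So the same argument bounds the sum of $g_{t,i}(x,a)-\mathbb E[g_{t,i}(x,a)]$ over every completed block $p$ by $O(\sqrt{2^p\iota})$ in absolute value.

*Fourth event.* Statement (c) holds. Given the learning episodes, the replayed policies are independent uniform draws from $E_{J-1}$, so this is Hoeffding's inequality.

*Proof of (a).* Multiply (9) by $1+\Lambda_j$ and use $\mathbf 1^\top(q_t-q^*)=0$. The first three martingale bounds then give
$$\mathrm{Reg}(E_j)+\Lambda_j\sum_{t\in E_j}w_t^\top h_t\le\Lambda_j\sum_{t\in E_j}\sum_i\lambda_{t,i}\big(\mathbb E[g_{t,i}]^\top q^*-\tilde\alpha_i\big)+(1+\Lambda_j)\,O(\omega).$$
By (8) and $\sum_i\lambda_{t,i}\le1$, the double sum is at most $\sum_t\max_i\|\mathbb E[g_{t,i}]-g_i^\circ\|_1\le C$. By Lemma 6, $\sum_{t\in E_j}w_t^\top h_t\ge Q_j-O(\omega)$. For large enough $c_0$ we obtain
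$$\mathrm{Reg}(E_j)\le\Lambda_j(C-Q_j)+(1+\Lambda_j)\Gamma,$$
which is (a).

*Proof of (b).* All sums here run over learning episodes. Fix $i$ and a pair $(x,a)$ visited $n(x,a)\ge1$ times. Let $c_p$ be the sum of $|\mathbb E[g_{t,i}(x,a)]-g_i^\circ(x,a)|$ over its block $p$.

The average of block $p$ differs from $g_i^\circ(x,a)$ by at most $2^{-p}\big(c_p+O(\sqrt{2^p\iota})\big)$. This average is the current estimate at no more than $2^{p+1}$ visits, namely those of block $p+1$. The error at the first visit is at most $1$. So the errors at all visits to $(x,a)$ sum to at most $2\sum_pc_p+O(\sqrt{n(x,a)\iota})$. Summing over pairs and using Cauchy–Schwarz,
$$\sum_t|\hat g_{t,i}-g_i^\circ|^\top\mathbb I_t\le2C+O(\omega).$$
Let $\xi_{t,i}=|\hat g_{t,i}^\top\hat q_t-g_i^{\circ\top}q_t|$, which is at most $\|\hat q_t-q_t\|_1+|\hat g_{t,i}-g_i^\circ|^\top q_t$. The second event and the fifth martingale bound give $\sum_t\xi_{t,i}\le2C+O(\omega)$.

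If $\chi_{t,i}\neq\mathbb 1\{g_i^{\circ\top}q_t>\tilde\alpha_i\}$, then $|g_i^{\circ\top}q_t-\tilde\alpha_i|\le\xi_{t,i}$. In all cases, therefore,
$$[g_i^{\circ\top}q_t-\tilde\alpha_i]^+\le\chi_{t,i}\big(g_i^{\circ\top}q_t-\tilde\alpha_i\big)+\xi_{t,i}.$$
Sum over $I$, replace $g_i^\circ$ by $\mathbb E[g_{t,i}]$ on the right at a cost of $C$, and apply the fourth martingale bound. This gives $\mathrm{Vio}_i(I)\le\sum_{t\in I}h_{t,i}+3C+O(\omega)$, which implies (b) for large enough $c_0$. ∎

### B.2 Main results

**Proof of Theorem 3.** We work on the event of Lemma 3. Note that $L\le\Gamma\le D$ and $\Lambda_jD\ge R/2\ge\Gamma$.

*Regret.* By (a), a complete slow epoch satisfies
$$\mathrm{Reg}(E_j)\le-2\Lambda_jD+\Gamma\le0.\tag{10}$$
A complete fast epoch has $\eta\Lambda_j\ge2$. By (a) and (8), it satisfies
$$\mathrm{Reg}(E_j)\le-\eta\Lambda_jD+\Gamma\le-D,\qquad\mathrm{Reg}^\circ(E_j)\le-\eta\Lambda_jD+D\le-\tfrac12\eta\Lambda_jD.\tag{11}$$
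Thus no complete epoch has positive regret. The last epoch has $\mathrm{Reg}(E_J)\le\Lambda_JD+\Gamma$. There are three cases.

1. If $J=1$, there is no replay, and $R_T\le R/2+\Gamma\le R$.
2. If epoch $J-1$ is slow, there is no replay and $\Lambda_J=2\Lambda_{J-1}$. Then (10) gives $R_T\le2\Gamma\le R$.
3. If epoch $J-1$ is fast, then (c), (8) and (11) give
$$\mathrm{Reg}(E_{J-1})+\mathrm{Reg}(S_{\rm rep})\le-D-\tfrac12\kappa\eta\Lambda_{J-1}D+\Gamma+C=-\tfrac12\kappa\eta\Lambda_{J-1}D.$$
If $E_J$ is empty, it follows that $R_T\le0$. Otherwise, epoch $J$ stopped with exactly $M|E_{J-1}|$ episodes left, so $\kappa=M\ge2b/\eta$. The right-hand side is then at most $-\Lambda_JD$, and $R_T\le\Gamma\le R$.

*Violation in terms of the epochs.* A meter grows by at most $L$ per episode, so $Q_j\le B_j+L$. By (b), every fast epoch satisfies
$$\mathrm{Vio}_i(E_j)\le6D.\tag{12}$$
Apply (b) once to the interval of all learning episodes, and apply (c) and (12) to the replay. Together with (8), this gives
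$$V_T\le\sum_{j=1}^J(B_j+L)+(6M+5)D.\tag{13}$$

*Counting the epochs.* A slow epoch $j$ satisfies $2^{j-1}R/(2D)<2/\eta$. So there are at most $3+\log_2(1/\eta)+[\log_2(D/R)]^+$ slow epochs, and each contributes at most $4D$ to (13).

For a complete fast epoch we always have $-\mathrm{Reg}^\circ(E_j)\le LT$. When $\rho>0$, a second bound is available. Let $q^\diamond$ have margin at least $\rho$. For $q\in\Delta(P)$, put $v=\max_i[\bar g_i^\top q-\alpha_i]^+$. The mixture $(\rho q+vq^\diamond)/(\rho+v)$ is feasible, so $\bar r^\top(q-q^*)\le Lv/\rho$. Also,
$$v\le\sum_i[g_i^{\circ\top}q-\tilde\alpha_i]^++2C/T.$$
Summing over the epoch and using (12),
$$-\mathrm{Reg}^\circ(E_j)\le C+\frac L\rho(6mD+2C)\le\frac{9mLD}\rho.$$
For every $\rho\ge0$, we conclude that $-\mathrm{Reg}^\circ(E_j)\le9Re^u$.

The $F$-th fast epoch has multiplier at least $b^{F-1}R/(2D)$. If it is complete, (11) forces $b^{F-1}\le36e^u/\eta$. Including the incomplete one, there are therefore at most
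$$2+\frac{u+\ln(36/\eta)}{\ln b}=\Big(1+O\Big(\frac{\ln\ln u}{\ln u}\Big)\Big)\frac u{\ln u}$$
fast epochs. Each contributes at most $(1+\eta)(C+2\Gamma)$ to (13).

Finally, both $M$ and $3+\log_2(1/\eta)$ are $O(u/\ln^2u)$, and $4/\ln2<6$. Substituting into (13) proves the theorem. ∎

**Proof of Corollary 1.** Since $L\le|X|\le\ln T$, we have $\Gamma=O(\sqrt T\ln^3T)$. For large $T$, this gives $R\ge2\Gamma$ and $C+2\Gamma=(1+o(1))C$. In both Theorems 1 and 3, $u=(\theta-\beta+o(1))\ln T$.

If $\beta\ge c$, then $[\ln(D/R)]^+=o(1)$, and the instances of Theorem 1 have $O(\ln\ln T)\le\ln T$ states. The two bounds therefore agree up to a factor $1+o(1)$.

If $\beta<c$, Theorem 3 gives $V^*=O(C\ln T)$. For large $T$ we have $\rho\le C/H\le1/2$, so Theorem 2 applies with $K=\Omega(\ln T)$ and gives $V^*=\Omega(C\ln T)$. ∎

## C Auxiliary lemmas from existing works

**Lemma 4** (Jin et al., 2020, Theorem 3). *Consider a layered MDP with unknown transitions and bandit feedback. Let the losses $\ell_t\in[0,1]^{X\times A}$ be allowed to depend on the randomness before episode $t$. For every $\delta'\in(0,1)$, suitably tuned `UOB-REPS` ensures, with probability at least $1-\delta'$,*
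$$\max_{q\in\Delta(P)}\sum_{t=1}^T\ell_t^\top(q_t-q)=O\Big(L|X|\sqrt{|A|T\ln(T|X||A|/\delta')}\Big).$$

**Lemma 5** (Jin et al., 2020, Lemma 4, as also used in Stradi et al., 2024, Appendix G). *Let $\mathcal P_t$ be their entrywise empirical Bernstein confidence sets for $P$, built along an adaptively chosen sequence of policies $\pi_t$. With probability at least $1-\delta'$, for every choice of $P_t\in\mathcal P_t$, the occupancy measures $\hat q_t$ of $\pi_t$ under $P_t$ satisfy*
$$\sum_{t=1}^T\|\hat q_t-q_t\|_1=O\Big(L|X|\sqrt{|A|T\ln(T|X||A|/\delta')}\Big).$$

**Lemma 6** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). *For any gains $h_t\in[-2L,L]^{m+1}$ and every $n\le T$, Hedge tuned for $T$ rounds satisfies*
$$\sum_{t\le n}w_t^\top h_t\ge\max_i\sum_{t\le n}h_{t,i}-O\big(L\sqrt{T\ln(m+1)}\big).$$
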